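# The displacement rank of quasiseparable matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasiseparable matrices and matrices of low displacement rank are usually treated as two separate families. We measure how far the first is from fitting in the second, allowing any linear map as a displacement operator. Over a field with at least $\sqrt{n/s}$ elements, the smallest rank that a fixed invertible operator can guarantee on all $n\times n$ quasiseparable matrices of order $s\le n/2$ is $\sqrt{8sn}+O(s)$. A Sylvester operator reaches this value if the field has at least $\sqrt n+2$ elements. We then allow several fixed, jointly injective operators, each image being stored as a rank revealing factorization. Over a field with at least $\sqrt{n/s}$ elements, the smallest total size is $2sn\log_2(n/s)+O(sn)$. The Recursive Rank Revealing representation of Pernet and Storjohann is therefore optimal in this model, leading constant included. Over smaller fields, both estimates hold up to constant factors. For a fixed number $p$ of operators, over any field, the smallest size is $\Theta(sn(n/s)^{1/(3-2^{1-p})})$.

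## 1. Introduction

We study $n\times n$ matrices over a field $K$ whose off-diagonal blocks have small rank, in the sense of Eidelman and Gohberg (1999). Throughout, $1\le s\le n/2$.

**Definition 1.** For $1\le k<n$, the $k$-th *lower corner* is the set of positions $\{(i,j): j\le k<i\}$, and the $k$-th *upper corner* is $\{(i,j): i\le k<j\}$. A matrix is *$s$-quasiseparable* if its submatrix on each of these $2(n-1)$ corners has rank at most $s$.

**Displacement structures.** A class of matrices has a displacement structure when a fixed linear operator $\nabla$ sends all its members to matrices of small rank (Kailath et al., 1979). A matrix $M$ is then stored as a low rank factorization of $\nabla(M)$. The classical choices are the Sylvester operators $M\mapsto AM-MB$ and the Stein operators $M\mapsto M-AMB$. They cover Toeplitz, Hankel, Vandermonde and Cauchy matrices, and many generalizations (Pan, 1990; Bostan et al., 2017).

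**Generators for quasiseparable matrices.** Pernet and Storjohann (2018) proposed two representations for exact computation. The Recursive Rank Revealing (RRR) representation, known as HODLR in numerical analysis, factors the off-diagonal blocks of a recursive halving and has size $O(sn\log\frac ns)$. The Bruhat representation has size $O(sn)$, as do the block sequentially semiseparable (SSS) and hierarchically semiseparable (HSS) representations. Pernet et al. (2023) compare the leading constants of the last three.

**Context and motivation.** Pernet and Storjohann remark that quasiseparable matrices fall outside the displacement framework, and the tutorial of Chandrasekaran et al. (2018) also develops the two theories separately. Some connections are known. Certain Cauchy-like matrices are numerically close to quasiseparable ones (Chandrasekaran et al., 2007), and quasiseparable matrices can serve as the coefficients $A,B$ of an operator (De Sa et al., 2018). We ask whether the remark can be proved: *what is the best displacement structure that quasiseparable matrices have?*

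The question also concerns the RRR representation. It too stores low rank factorizations of fixed linear images of the matrix, namely its blocks. The following definition covers both situations.

**Definition 2.** An *operator* of format $a\times b$ is a linear map $\nabla:K^{n\times n}\to K^{a\times b}$. We write $r_s(\nabla)$ for the largest rank of $\nabla(M)$ over all $s$-quasiseparable $M$. A *displacement scheme* is a family of operators $\nabla_1,\dots,\nabla_p$, of formats $a_j\times b_j$, whose kernels intersect in $\{0\}$. Its *size* is
$$\sum_{j=1}^p r_s(\nabla_j)\,(a_j+b_j).$$

The size is the storage to be reserved for factorizations of the $\nabla_j(M)$. Since quasiseparable matrices span $K^{n\times n}$, the condition on the kernels says exactly that they can be recovered linearly from their images. The cost of applying the operators is not restricted.

Let $\rho(n,s)$ be the minimum of $r_s(\nabla)$ over the invertible operators of format $n\times n$. Let $\sigma_p(n,s)$ be the smallest size of a scheme with at most $p$ operators, and $\sigma_\infty(n,s)$ the smallest size of any scheme. As the class has $O(sn)$ parameters, counting them only gives $\rho=\Omega(s)$ and $\sigma_\infty=\Omega(sn)$. We know of no earlier bound beyond these.

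**Contribution.** Set $\kappa=1$ if $K$ is infinite, and $\kappa=(1-1/q)^2\ge 1/4$ if $K$ has $q$ elements. Theorems 15 and 21 state that
$$\kappa\,(\sqrt{8sn}-19s)\le\rho(n,s)<\sqrt{8sn}+1,$$
$$2\kappa sn\left(\log_2\tfrac ns-6\right)\le\sigma_\infty(n,s)\le 2sn\left(\log_2\tfrac ns+2\right).$$
When $|K|\ge\sqrt{n/s}$, the gaps are $O(s)$ and $O(sn)$ respectively. The first upper bound is met by a Sylvester operator when $|K|\ge\sqrt n+2$, and the second by the RRR representation. Thus no choice of linear operators removes the logarithmic factor of RRR.

Theorem 24 gives the trade-off between the size and the number of operators, summarized in Table 1. Over an infinite field, we also show that matrices of bandwidth $s$ already require rank $\sqrt{8sn}/6-O(s)$ under any invertible Sylvester operator.

| Number of operators | Smallest size |
|---|---|
| $1$ | $\Theta(sn\,(n/s)^{1/2})$ |
| $2$ | $\Theta(sn\,(n/s)^{2/5})$ |
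| $p$ fixed | $\Theta(sn\,(n/s)^{1/(3-2^{1-p})})$ |
| $p\ge 2\log_2\frac ns+4$ | $\Theta(sn\log\frac ns+sn\,(n/(sp))^{1/3})$ |
| unrestricted | $\Theta(sn\log\frac ns)$ |

*Table 1: Optimal displacement schemes for $s$-quasiseparable matrices, over any field. The Bruhat, SSS and HSS representations are not displacement schemes.*

All the lower bounds come from one structure theorem. Apart from a part of controlled dimension, an operator of rank $r$ can only read the off-diagonal entries of $O(r/s)$ corners.

The proofs adapt several known ideas. Lemma 9 is a Hessian argument of the kind used by Mignon and Ressayre (2004) for the permanent. Section 2.3 borrows from the theory of linear spaces of matrices of bounded rank (Flanders, 1962; Atkinson and Lloyd, 1981; Draisma, 2006). Lemma 19 is a variant of Hansel's (1964) bound for covering a complete graph by bipartite graphs. A related decomposition of polynomial matrices of low rank appears in Efremenko et al. (2018).

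**Outline.** Section 2 introduces the generic rank of an operator, and Section 3 proves the structure theorem. It is applied to a single operator in Section 4, to arbitrary schemes in Section 5, and to schemes with a prescribed number of operators in Section 6.

**Notations.** The matrix $\Delta^{(i,j)}$ has a one in position $(i,j)$ and zeros elsewhere. The strictly lower and strictly upper triangular parts of $M$ are $\operatorname{Low}(M)$ and $\operatorname{Up}(M)$. The algebraic closure of $K$ is $\overline K$, and topological terms refer to the Zariski topology.

## 2. Preliminaries

### 2.1. Two elementary bounds

**Lemma 3.** *The non-zero entries of a strictly lower (resp. upper) triangular matrix of rank $t$ lie in a union of at most $t$ lower (resp. upper) corners.*

*Proof.* Let $Z\neq0$ be strictly lower triangular, and let $k+1$ be the index of its first non-zero row. The non-zero entries of the first $k$ columns lie in the $k$-th lower corner. Replace these columns by zero to obtain $Z'$. Row $k+1$ of $Z'$ is zero, so the column space of $Z'$ is strictly contained in that of $Z$. The claim follows by induction on the rank. The upper case follows by transposition. ∎

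**Lemma 4.** *Every displacement scheme has size at least $sn$.*

*Proof.* The matrices supported on the first $s$ rows are $s$-quasiseparable and form a space of dimension $sn$. A scheme of size $\sigma$ maps this space linearly and injectively into a set parametrized polynomially by $\sigma$ field elements. Compare dimensions if $K$ is infinite, and cardinalities otherwise. ∎

### 2.2. The generic rank of an operator

For a quadruple $x=(U,V,U',V')$ of $n\times s$ matrices over $\overline K$, let
$$Q(x)=\operatorname{Low}(UV^T)+\operatorname{Up}(U'V'^T).$$
This matrix is $s$-quasiseparable, since each of its corners is a submatrix of $UV^T$ or of $U'V'^T$. Operators are extended to $\overline K$ by linearity.

**Definition 5.** The *generic rank* $g(\nabla)$ is the maximum of $\operatorname{rank}\nabla(Q(x))$ over all $x$. A point $x$ reaching it is *regular*. For such a point, $\mathcal L_x$ and $\mathcal N_x$ denote the left and right kernels of $\nabla(Q(x))$.

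The regular points form a non-empty open set, and both kernels have codimension $g(\nabla)$.

**Lemma 6.** *Every operator satisfies $r_s(\nabla)\ge\kappa\, g(\nabla)$.*

*Proof.* If $K$ is infinite, some regular point has its coordinates in $K$.

For $|K|=q$, we make a standard use of the Schwartz–Zippel lemma with multiplicities (Dvir et al., 2013). It states that the orders of vanishing of a non-zero polynomial of degree $d$ over $\overline K$ at the points of $K^N$ add up to at most $dq^{N-1}$.

Let $F(z)$ be a matrix of linear forms in $N$ variables over $\overline K$, having rank $d$ at some point. Choose a $d\times d$ minor that is not identically zero. At a point where $F$ has rank $r$, this minor vanishes to order at least $d-r$. Hence $F$ has rank at least $(1-1/q)d$ at some point of $K^N$.

Starting from a regular point, apply this first to the variables $(U,U')$, with $(V,V')$ fixed, and then to the variables $(V,V')$. ∎

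In the rest of this section and in Section 3, the arguments take place over $\overline K$. This does not affect linear independence.

### 2.3. Reduced operators

An operator of format $a\times b$ is *reduced* if, as $x$ ranges over the regular points, the $\mathcal L_x$ span $\overline K^a$ and the $\mathcal N_x$ span $\overline K^b$. Empty formats are allowed here.

**Lemma 7.** *Let $\nabla$ have format $a\times b$ and generic rank $g$. There are integers $\alpha,\beta\ge 0$ and full rank matrices $P$ and $R$, of dimensions $(a-\alpha)\times a$ and $b\times(b-\beta)$, such that $M\mapsto P\,\nabla(M)R$ is reduced and has generic rank $g-\alpha-\beta$.*

*Proof.* Suppose that all the $\mathcal L_x$ lie in a hyperplane, and let the rows of $P$ be a basis of this hyperplane. For regular $x$, the left kernel of $P\,\nabla(Q(x))$ is isomorphic to $\mathcal L_x$. This matrix therefore has rank $(a-1)-(a-g)=g-1$. Regular points are dense, so the new operator has generic rank $g-1$. The same step applies to right kernels. Repeat until neither step applies. ∎

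**Lemma 8.** *Let $\nabla$ be reduced, of generic rank $h$. The matrices $B$ such that $\lambda^TB\mu=0$ for all regular $x$, all $\lambda\in\mathcal L_x$ and all $\mu\in\mathcal N_x$ form a space of dimension at most $2h^2$.*

*Proof.* Fix a regular point $x_0$. Since $\nabla$ is reduced, there are regular points $x_i$ and vectors $\lambda_i\in\mathcal L_{x_i}$, for $1\le i\le h$, that span a complement of $\mathcal L_{x_0}$. Likewise there are $\mu_i\in\mathcal N_{y_i}$ spanning a complement of $\mathcal N_{x_0}$.

Let $B$ be as in the statement. The row $\lambda_i^TB$ annihilates $\mathcal N_{x_i}$, so it lies in a fixed space of dimension $h$. The same holds for each column $B\mu_i$. It is thus enough to show that $B=0$ when these $2h$ vectors vanish.

In that case, for $\lambda\in\mathcal L_{x_0}$, the row $\lambda^TB$ annihilates $\mathcal N_{x_0}$ and every $\mu_i$, so it is zero. Together with $\lambda_i^TB=0$ for all $i$, this gives $B=0$. ∎

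## 3. The structure of operators of small rank

The next lemma is the source of the factor $s$ in the lower bounds.

**Lemma 9.** *Let $x$ be regular for $\nabla$, let $\lambda\in\mathcal L_x$ and $\mu\in\mathcal N_x$, and define the $n\times n$ matrix $Z$ by $Z_{i,j}=\lambda^T\nabla(\Delta^{(i,j)})\mu$. Then*
$$\operatorname{rank}\operatorname{Low}(Z)+\operatorname{rank}\operatorname{Up}(Z)\le g(\nabla)/s.$$

*Proof.* Write $g=g(\nabla)$ and $F=\nabla\circ Q$. As $F$ is homogeneous of degree two,
$$F(x+\tau y)=F(x)+\tau G(y)+\tau^2F(y),$$
where $G$ is linear in $y$. Choose $S$ and $T$ such that $SF(x)T=I_g$. The $(g+1)\times(g+1)$ matrix
$$\begin{bmatrix}S\\ \lambda^T\end{bmatrix}F(x+\tau y)\begin{bmatrix}T&\mu\end{bmatrix}
=\begin{bmatrix}I_g+O(\tau)&\tau SG(y)\mu+O(\tau^2)\\ \tau\lambda^TG(y)T+O(\tau^2)&\tau\lambda^TG(y)\mu+\tau^2\lambda^TF(y)\mu\end{bmatrix}$$
is singular for every $\tau$. The Schur complement of its leading block is therefore zero as a power series in $\tau$. Its coefficient of $\tau^2$ gives
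$$\lambda^TF(y)\mu=\big(\lambda^TG(y)T\big)\big(SG(y)\mu\big).$$
Hence the quadratic form $\varphi(y)=\lambda^TF(y)\mu$ vanishes on the subspace $\mathcal W=\{y:SG(y)\mu=0\}$, of codimension at most $g$. Its polar form $\varphi(y+y')-\varphi(y)-\varphi(y')$ vanishes on $\mathcal W\times\mathcal W$, and so has rank at most $2g$.

Now let $u_c,v_c,u'_c,v'_c$ be the columns of the four components of $y$. Then
$$\varphi(y)=\sum_{c=1}^s\left(u_c^T\operatorname{Low}(Z)\,v_c+u_c'^{\,T}\operatorname{Up}(Z)\,v'_c\right).$$
The polar form thus has matrix $\left[\begin{smallmatrix}0&C\\C^T&0\end{smallmatrix}\right]$, where $C$ is block diagonal with $s$ copies of $\operatorname{Low}(Z)$ and $s$ copies of $\operatorname{Up}(Z)$. In any characteristic, its rank is $2s(\operatorname{rank}\operatorname{Low}(Z)+\operatorname{rank}\operatorname{Up}(Z))$. ∎

Pernet and Storjohann stress that the rank of a triangular matrix can be far larger than its quasiseparable order. Lemma 9 bounds the *rank* of the triangular parts of $Z$, and a bound on the rank constrains the support.

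**Theorem 10.** *Let $\nabla$ have format $a\times b$ and generic rank $g$. There are an integer $0\le h\le g$ and a set of at most $h/s$ corners with the following property. As $(i,j)$ ranges over the off-diagonal positions outside these corners, the matrices $\nabla(\Delta^{(i,j)})$ span a space of dimension at most*
$$(g-h)\max(a,b)+2h^2.$$

*Proof.* Let $\nabla'=P\,\nabla(\cdot)R$ be given by Lemma 7, and let $h=g-\alpha-\beta$ be its generic rank. Regular points and kernels now refer to $\nabla'$, and we set $F=\nabla'\circ Q$.

Call an off-diagonal position $(i,j)$ *visible* at a regular point $x$ if the bilinear form $(\lambda,\mu)\mapsto\lambda^T\nabla'(\Delta^{(i,j)})\mu$ is non-zero on $\mathcal L_x\times\mathcal N_x$. Bringing $F(x)$ to the form $\operatorname{Diag}(I_h,0)$ shows that this is equivalent to
$$\operatorname{rank}\begin{bmatrix}F(x)&\nabla'(\Delta^{(i,j)})\\0&F(x)\end{bmatrix}>2h,$$
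which is an open condition on $x$.

Finitely many non-empty open subsets of an affine space intersect. So there is one regular point $x$ at which every position that is visible somewhere is visible. For the same reason, there is one pair $(\lambda,\mu)\in\mathcal L_x\times\mathcal N_x$ on which all the corresponding bilinear forms are non-zero. The matrix $Z$ of Lemma 9 is then non-zero at all these positions. By Lemmas 9 and 3, they lie in at most $h/s$ corners.

An off-diagonal position outside these corners is visible nowhere. By Lemma 8, the corresponding matrices $\nabla'(\Delta^{(i,j)})$ span a space of dimension at most $2h^2$. Finally, the kernel of $B\mapsto PBR$ has dimension at most $\alpha b+\beta a\le(g-h)\max(a,b)$. ∎

For a scheme, the theorem yields a purely combinatorial statement.

**Corollary 11.** *Consider a scheme of size $\sigma$ with $p$ operators. There is a partition $E_1,\dots,E_p$ of the off-diagonal positions, together with numbers $m_j>0$ and $h_j,u_j\ge0$ and sets $\mathcal C_j$ of corners, such that:*

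1. *$s\,|\mathcal C_j|\le h_j\le m_j$ and $|E_j|\le m_j^2$;*
2. *at most $u_j+2h_j^2$ positions of $E_j$ lie outside the corners of $\mathcal C_j$;*
3. *$\sum_j(u_j+2h_jm_j)\le\sigma/\kappa$.*

*Proof.* Form the matrix whose column $(i,j)$, for $i\ne j$, lists the entries of all the images of $\Delta^{(i,j)}$. It has full column rank, so some of its rows form a non-singular square matrix. Group these rows by operator. The Laplace expansion of the determinant along the groups has a non-zero term. This term gives a partition, possibly with empty parts, such that for each $j$ the matrices $\nabla_j(\Delta^{e})$, $e\in E_j$, are linearly independent.

Take $h_j$ and $\mathcal C_j$ from Theorem 10. Set $m_j=\sqrt{a_jb_j}$ and $u_j=(g(\nabla_j)-h_j)\max(a_j,b_j)$. Items 1 and 2 follow from the theorem and from the linear independence. Item 3 follows from Lemma 6, because $u_j+2h_jm_j\le g(\nabla_j)(a_j+b_j)$. ∎

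The positions counted in item 2 will be called *loose*.

## 4. Representations with a single operator

### 4.1. Construction of the operator

Let $k=\lceil\sqrt{n/(2s)}\rceil$ and $b=\lceil n/k\rceil$, so that
$$b+2s(k-1)<\sqrt{8sn}+1.\tag{1}$$
Cut $\{1,\dots,n\}$ into $k'\le k$ intervals of length $b$, the last one being possibly shorter. Let $\operatorname{Bd}(M)$ be the block diagonal part of $M$ for this cutting. Let $W$ be the $b\times n$ matrix with $W_{c,i}=1$ if $i\equiv c \pmod b$, and $W_{c,i}=0$ otherwise.

**Proposition 12.** *Over any field, the operator*
$$\nabla(M)=M-\operatorname{Bd}(M)+W^TW\operatorname{Bd}(M)$$
*is invertible, and $r_s(\nabla)<\sqrt{8sn}+1$.*

*Proof.* The diagonal blocks of $W^TW$ are identity matrices, so $\operatorname{Bd}(\nabla(M))=\operatorname{Bd}(M)$. Hence $\nabla(M)=0$ implies $\operatorname{Bd}(M)=0$, and then $M=0$.

The matrix $M-\operatorname{Bd}(M)$ is the sum of $k'-1$ block columns below the diagonal and $k'-1$ block rows above it, each contained in a corner. If $M$ is $s$-quasiseparable, its rank is thus at most $2s(k'-1)$. The last term of $\nabla(M)$ has rank at most $b$, and (1) concludes. ∎

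With enough field elements, a classical operator does as well. We start from a singular Sylvester operator and make it invertible by a perturbation of low rank. The rank one version of this device is described in Chandrasekaran et al. (2018, §2).

**Proposition 13.** *If $|K|\ge\sqrt n+2$, there is an invertible operator $\nabla(M)=AM-MD$, with $D$ diagonal, such that $r_s(\nabla)<\sqrt{8sn}+1$.*

*Proof.* Choose distinct $d_1,\dots,d_{k'}\in K$, and let $D$ be the diagonal matrix equal to $d_l$ on the $l$-th interval. Let $\Pi_l$ be the projector on the first $lb$ coordinates. Then $D$ is a linear combination of $I_n,\Pi_1,\dots,\Pi_{k'-1}$. Up to sign, $\Pi_lM-M\Pi_l$ consists of two corners of $M$. Therefore $\operatorname{rank}(DM-MD)\le2s(k'-1)$ for every $s$-quasiseparable $M$. Setting $A=D+\theta W^TW$ gives the rank bound, by (1).

The operator is invertible if every $A-d_lI_n$ is. Sorting the indices by residue modulo $b$ makes $A$ block diagonal. Its blocks are $\operatorname{Diag}(d_1,\dots,d_u)+\theta\mathbf 1\mathbf 1^T$ with $u\in\{k'-1,k'\}$, where $\mathbf 1$ is the vector of ones.

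Subtract $d_lI_u$ from such a block. If $l\le u$, the determinant is $\theta\prod_{i\le u,\,i\ne l}(d_i-d_l)$. In the one remaining case, $u=k'-1$ and $l=k'$, it is an affine function of $\theta$ with a non-zero constant term. At most two values of $\theta$ must therefore be avoided. ∎

**Remark 14.** Over such a field, one fixed change of basis makes all $s$-quasiseparable matrices Toeplitz-like of displacement rank $O(\sqrt{sn})$. Indeed, sorting by residues shows that some $SDS^{-1}$ is block diagonal with $b$ companion blocks. This matrix differs in at most $b$ columns from the down-shift $Z_0$, and from the cyclic down-shift $Z_1$. For $N=SMS^{-1}$, the rank of $Z_1N-NZ_0$ is then at most $2b+2s(k-1)$.

### 4.2. The lower bound

**Theorem 15.** *Every invertible operator of format $n\times n$ has generic rank at least $\sqrt{8sn}-19s$. Consequently,*
$$\kappa\,(\sqrt{8sn}-19s)\le\rho(n,s)<\sqrt{8sn}+1.$$

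*Proof.* Let $g$ be the generic rank. Theorem 10 provides $h\le g$, together with $t_L$ lower corners and $t_U$ upper corners, where $t_L+t_U\le h/s$. We may assume $h\le\sqrt{8sn}$, since otherwise the bound on $g$ holds.

The lower corners cut the indices into $t_L+1$ intervals. A position below the diagonal avoids these corners when its two indices lie in the same interval. By convexity, there are at least $\frac{n^2}{2(t_L+1)}-\frac n2$ such positions. Adding the upper triangle, the number of off-diagonal positions outside all the corners is at least
$$\frac{2n^2}{t_L+t_U+2}-n\ge\frac{2sn^2}{h+2s}-n.$$
The operator is injective, so this number is at most $(g-h)n+2h^2$. Hence
$$g\ge(h+2s)+\frac{2sn}{h+2s}-2s-1-\frac{2h^2}{n}\ge\sqrt{8sn}-2s-1-16s.$$
The bounds on $\rho$ follow from Lemma 6 and Proposition 12. ∎

### 4.3. Non-linear operators and banded matrices

The order of magnitude cannot be improved by first applying a transformation such as an inversion or a Cayley transform.

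**Corollary 16.** *Let $K$ be infinite. Let $\Psi$ be a rational map from $K^{n\times n}$ to itself, defined at some diagonal matrix $D$ and with an invertible differential there. If $\operatorname{rank}\Psi(M)\le r$ for every $s$-quasiseparable $M$ at which $\Psi$ is defined, then $r\ge\sqrt{2sn}-10s$.*

*Proof.* If $M$ is $s$-quasiseparable, so is $D+\tau M$. The rational function $(\Psi(D+\tau M)-\Psi(D))/\tau$ thus has rank at most $2r$ for all but finitely many $\tau$. The same holds for its value at $\tau=0$, which is the differential applied to $M$. Hence $2r\ge\rho(n,s)$. ∎

A matrix has *bandwidth $s$* if its entries vanish for $|i-j|>s$. Rearranging the cyclic diagonals into rows is an invertible operator that gives such matrices rank at most $2s+1$. No Sylvester operator comes close to this when $n/s$ is large.

**Corollary 17.** *Let $K$ be infinite. If $\nabla(M)=AM-MB$ is invertible and has rank at most $r$ on all matrices of bandwidth $s$, then $r\ge(\sqrt{8sn}-19s)/6$.*

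*Proof.* Let $S$ and $T$ have bandwidth $s$, with $T$ invertible. The matrix $AT-TA=\nabla(T)-T\,\nabla(I_n)$ has rank at most $2r$. Therefore
$$\nabla(T^{-1}S)=T^{-1}\nabla(S)-T^{-1}(AT-TA)T^{-1}S$$
has rank at most $3r$.

Suppose that any $s$ consecutive rows of $U$ are independent. For $i>s$, row $i$ of $U$ is then a combination of the $s$ rows preceding it. This gives a unit lower triangular $T$ of bandwidth $s$ such that $TU$ vanishes below row $s$. The matrix $S=T\operatorname{Low}(UV^T)$ is lower triangular, and $S_{i,j}=(TUV^T)_{i,j}=0$ for $j<i-s$. So $\operatorname{Low}(UV^T)=T^{-1}S$ has the above form.

The upper part is symmetric. Hence $\nabla(Q(x))$ has rank at most $6r$ for $x$ in a dense set. This gives $g(\nabla)\le 6r$, and Theorem 15 applies. ∎

Banded matrices are quasiseparable, so Proposition 13 matches this order of magnitude. For instance, over an infinite field the best invertible Sylvester operator for tridiagonal matrices has rank $\Theta(\sqrt n)$.

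## 5. Optimality of the RRR representation

We will charge the size of a scheme to the corners. Storing $A$ entries as a square block of rank $s$ costs $2s\sqrt A$. To account for loose positions as well, we use the slightly smaller cost
$$\gamma(A)=2s\left(\sqrt{A+64s^2}-8s\right).$$
This function is increasing and concave with $\gamma(0)=0$, hence subadditive. It satisfies
$$\gamma(A)\le A/8,\qquad\gamma(A)\le2s\sqrt A,\qquad\gamma(m^2)\le2sm-s^2\ \text{ for }m\ge s.\tag{2}$$
The last inequality follows from $m^2+64s^2\le(m+\frac{15}2s)^2$.

### 5.1. Distributing a triangle among its corners

Define the potential
$$\Phi(x)=s\,(x+16s)\log_2\left(1+\frac{x}{16s}\right).$$

**Lemma 18.** *For all $x,y>0$, we have $\Phi(x+y)-\Phi(x)-\Phi(y)\le\gamma(xy)$.*

*Proof.* We have $\Phi(0)=0$ and
$$\Phi''(x)=\frac{s}{(x+16s)\ln 2}=\frac s{\ln2}\int_0^\infty e^{-(x+16s)\theta}\,d\theta.$$
The left-hand side is $\int_0^x\int_0^y\Phi''(\xi+\eta)\,d\eta\,d\xi$, which equals
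$$\frac s{\ln2}\int_0^\infty e^{-16s\theta}\,\frac{(1-e^{-\theta x})(1-e^{-\theta y})}{\theta^2}\,d\theta.$$
The function $z\mapsto\ln(1-\exp(-e^z))$ is concave, since its derivative $e^z/(\exp(e^z)-1)$ decreases. For a fixed product $xy=m^2$, the integrand is therefore largest at $x=y=m$.

It remains to prove $\Phi(2m)-2\Phi(m)\le\gamma(m^2)$. Both sides vanish at $m=0$, so we compare their derivatives. Put $z=m/(m+8s)\in[0,1]$. By convexity, $2^{-z}\le1-z/2$. Hence the derivative of the left-hand side is
$$2s\log_2\frac{2m+16s}{m+16s}=2s\log_2\frac1{1-z/2}\le2sz\le\frac{2sm}{\sqrt{m^2+64s^2}},$$
and the last term is the derivative of the right-hand side. ∎

**Lemma 19.** *Assign each position below the diagonal to a lower corner containing it. If the $k$-th corner receives $A_k$ positions, then*
$$\sum_k\gamma(A_k)\ge\Phi(n)-n\Phi(1)\ge sn\left(\log_2\tfrac ns-6\right).$$

*Proof.* We prove the first inequality for every $n\ge1$ by induction, with $s$ fixed. It is trivial for $n=1$.

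For $n\ge2$, choose $k$ with $A_k$ maximal. Reassign to the $k$-th corner, one at a time, all the positions that it contains. Each step moves one unit from some count to a count at least as large. By concavity, the sum does not increase.

The $k$-th corner now has $k(n-k)$ positions. The corners before it receive exactly the positions below the diagonal in the leading $k\times k$ block. The corners after it receive those of the trailing block. By induction, the sum is at least
$$\gamma(k(n-k))+\Phi(k)+\Phi(n-k)-n\Phi(1),$$
and Lemma 18 concludes.

The second inequality follows from $\Phi(n)\ge sn(\log_2\frac ns-4)$ and $\Phi(1)\le\frac{1+16s}{16\ln2}\le2s$. ∎

### 5.2. The size of an arbitrary scheme

The next lemma shows that each operator pays for both its corners and its loose positions.

**Lemma 20.** *Let $t\ge0$ be an integer, let $st\le h\le m$, and let $A_1,\dots,A_t\ge0$ have sum at most $m^2$. Then*
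$$\sum_{i=1}^t\gamma(A_i)+\frac{h^2}4\le2hm.$$

*Proof.* This is clear for $t=0$. If $t\ge1$ and $h<2s$, then $t=1$ and $m\ge s$. By (2), the left-hand side is at most $(2sm-s^2)+s^2\le2hm$.

If $h\ge2s$, then (2) and the Cauchy–Schwarz inequality give
$$\sum_i\gamma(A_i)\le2sm\sqrt t\le2m\sqrt{sh}\le\sqrt2\,hm.$$
Since $h^2/4\le hm/4$ and $\sqrt2+1/4<2$, the claim follows. ∎

**Theorem 21.** *Every displacement scheme has size at least $2\kappa sn(\log_2\frac ns-6)$. The RRR representation is a displacement scheme of size at most $2sn(\log_2\frac ns+2)$.*

*Proof.* Apply Corollary 11 to a scheme of size $\sigma$. Assign each position of $E_j$ that is not loose to a corner of $\mathcal C_j$ containing it. Let $A_{j,C}$ be the number assigned in this way to $C\in\mathcal C_j$. Assign each loose position to any corner containing it.

Let $A_C$ be the total number of positions assigned to the corner $C$. Subadditivity, the bound $\gamma(1)\le1/8$ and Lemma 20 give
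$$\sum_C\gamma(A_C)\le\sum_j\left(\sum_{C\in\mathcal C_j}\gamma(A_{j,C})+\frac{u_j+2h_j^2}8\right)\le\sum_j(2h_jm_j+u_j)\le\frac\sigma\kappa.$$
By Lemma 19, applied to both triangles, the left-hand side is at least $2sn(\log_2\frac ns-6)$.

For the upper bound, halve the diagonal blocks recursively over $\lceil\log_2\frac ns\rceil$ levels. Use one operator to extract each off-diagonal block, and one for each final diagonal block. Splitting a block of dimension $m$ contributes at most $2sm$ to the size, so each level contributes at most $2sn$. The final blocks have dimension at most $s$ and together contribute at most $2sn$. ∎

With Lemma 4, this gives $\sigma_\infty(n,s)=\Theta(sn\log\frac ns)$ over any field.

## 6. Representations with a prescribed number of operators

In this section, $\nu=n/s$ and $e_p=1/(3-2^{1-p})$. The exponents $e_p$ are $\frac12,\frac25,\frac4{11},\dots$ and decrease to $\frac13$.

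### 6.1. Lower bounds

The argument shows that one operator can only be useful in a limited range of distances to the diagonal.

**Proposition 22.** *For every $p\ge1$,*
$$\sigma_p(n,s)\ge\kappa sn\cdot\max\left\{\Big(\frac{\nu}{64p}\Big)^{1/3},\ \Big(\frac{\nu}{64p^3}\Big)^{e_p}\right\}.$$

*Proof.* Take a scheme of size $\sigma$, completed with zero operators if it has fewer than $p$. Apply Corollary 11, and set $w=\sigma/(\kappa sn)$. By Lemma 4, $w\ge1$. We may assume $4w\le\nu$, since otherwise both bounds hold.

Put $c_j=2h_jm_j$. Then $\sum_jc_j\le snw$ and $|\mathcal C_j|\le c_j/(2sm_j)$. Since $h_j\le m_j$, there are at most $snw$ loose positions in total.

Let $\ell$ be any real number in $[4sw,n]$. At least $n\ell/2$ positions satisfy $1\le|i-j|\le\ell$. At most $n\ell/4$ of them are loose, and each corner contains at most $\ell^2$ of them. Therefore
$$\frac{n\ell}4\le\sum_{j=1}^p\min\left(m_j^2,\ \frac{c_j\ell^2}{2sm_j}\right).\tag{3}$$

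For the first bound, use $\min(X,Y)\le X^{1/3}Y^{2/3}$ and Hölder's inequality:
$$\frac{n\ell}4\le\sum_j\left(\frac{c_j\ell^2}{2s}\right)^{2/3}\le p^{1/3}\left(\frac{nw\ell^2}2\right)^{2/3}.$$
This gives $n\le16pw^2\ell$. Taking $\ell=4sw$ yields $\nu\le64pw^3$.

For the second bound, note that for each $\ell$ some term of (3) is at least $n\ell/(4p)$. Its index $j$ satisfies
$$\frac{m_j}{2pw}\le\ell\le\frac{4pm_j^2}n.$$
Set $y=16p^3w^2\ell/n$ and $y_j=8p^2wm_j/n$. The condition becomes $y_j\le y\le y_j^2$. As $\ell$ varies, $y$ ranges from $y_-=64p^3w^3/\nu$ to $y_+=16p^3w^2$.

The interval $[y_-,y_+]$ is thus covered by $p$ intervals of the form $[y_j,y_j^2]$, and in particular $y_-\ge1$. On $(1,\infty)$, the map $y\mapsto\log_2\ln y$ sends each such interval to an interval of length one. Hence $y_+\le y_-^{2^p}$. Since $w^2\le y_+$, we obtain $w^{3-2^{1-p}}\ge\nu/(64p^3)$. ∎

### 6.2. Construction of the schemes

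Both constructions pack several blocks into one matrix. A collection of $u$ blocks of dimension $\ell$ fits in a square grid, padded with zeros, of dimension $\lceil\sqrt u\,\rceil\ell\le2\ell\sqrt u$. The rank of the grid is at most the sum of the ranks of the blocks.

**Proposition 23.** *Over any field, $\sigma_p(n,s)=O(p\,sn\,\nu^{e_p})$ for every $p\ge 1$. If $p\ge2\log_2\nu+4$, then also*
$$\sigma_p(n,s)=O\big(sn\log\nu+sn(\nu/p)^{1/3}\big).$$

*Proof.* Let $L=\lceil\log_2\nu\rceil$. Padding with zeros preserves quasiseparability, so we may assume $n=s2^L$, at the cost of at most doubling $n$.

*First bound.* Write $e=e_p$. For $1\le j\le p+1$, set
$$x_j=1-2e+2^{j-1}(3e-1),\qquad\ell_j=s\,2^{\lceil Lx_j\rceil}.$$
The $x_j$ increase from $x_1=e$ to $x_{p+1}=1$, and they satisfy $(1+x_{j+1})/2-x_j=e$.

The operator $\nabla_j$ takes the $n/\ell_{j+1}$ diagonal blocks of dimension $\ell_{j+1}$, replaces their diagonal sub-blocks of dimension $\ell_j$ by zero, and packs them in a grid. This grid has dimension $m_j$ with $\sqrt{n\ell_{j+1}}\le m_j\le2\sqrt{n\ell_{j+1}}$. As in Proposition 12, each packed block has rank at most $2s\ell_{j+1}/\ell_j$. Hence $r_s(\nabla_j)\le2sn/\ell_j$, and $\nabla_j$ contributes
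$$O\big(sn\sqrt{n\ell_{j+1}}/\ell_j\big)=O(sn\nu^e)$$
to the size.

The only entries not yet stored are the $n\ell_1\le m_1^2$ entries of the diagonal blocks of dimension $\ell_1$. Append them to $\nabla_1$ as $\lceil n\ell_1/m_1\rceil\le m_1$ extra rows. The contribution of $\nabla_1$ becomes at most
$$3m_1\left(2sn/\ell_1+n\ell_1/m_1+1\right)=O(sn\nu^e).$$

*Second bound.* The hypothesis gives $p\ge2L+2$. Let $w=(\nu/p)^{1/3}$, and let $i_0$ be the least non-negative integer with $2^{i_0}\ge w$. One operator lists, in a single row, the entries of the diagonal blocks of dimension $s2^{i_0}$. It contributes $O(sn(1+w))$.

For $i_0\le i<L$, the RRR cutting has $\nu2^{-i}$ off-diagonal blocks of dimension $s2^i$. Distribute them as evenly as possible among $p_i=\lceil p\,2^{-(i-i_0)/2}/8\rceil$ grids. A grid holding $u$ blocks contributes at most $4s^22^iu^{3/2}$. Level $i$ therefore contributes at most
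$$4sn\sqrt{\lceil\nu2^{-i}/p_i\rceil}\le4sn\left(1+\sqrt8\,w\,2^{-(i-i_0)/4}\right).$$
The total size is $O(sn(L+w))$. The number of operators is at most $1+L+\frac p8(1-2^{-1/2})^{-1}\le p$. ∎

**Theorem 24.** *Over any field, for every fixed $p\ge1$,*
$$\sigma_p(n,s)=\Theta\left(sn\,(n/s)^{1/(3-2^{1-p})}\right),$$
*with constants depending only on $p$. For $p\ge2\log_2\frac ns+4$,*
$$\sigma_p(n,s)=\Theta\left(sn\log\tfrac ns+sn\big(\tfrac n{sp}\big)^{1/3}\right),$$
*with absolute constants.*

*Proof.* The upper bounds are Proposition 23. The lower bounds follow from Proposition 22, Theorem 21 and Lemma 4, since $\kappa\ge1/4$. ∎

The RRR representation uses $\Theta(n/s)$ operators. By Proposition 22, any scheme whose size is within a constant factor of it needs $\Omega(\frac ns/\log^3\frac ns)$ operators, so this number is nearly optimal too.

Over a fixed finite field, the leading constants in the lower and upper bounds of Theorems 15 and 21 differ by the factor $\kappa$. We do not know whether a small field really allows better operators, or whether this loss only comes from Lemma 6.
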